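# Capacity Upper Bounds for the Symmetric Primitive Relay Channel via Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Özgür used reverse hypercontractivity to improve on the cutset bound for the symmetric primitive relay channel with conditionally independent outputs, when the channel is Gaussian or has a bounded density. We prove their entropy inequalities and capacity bounds using only the chain rule and elementary inequalities. The relay's observations are replaced by the destination's one at a time. In the Gaussian case each observation is first split into many weak ones, so that the cost of a replacement is, to first order, a single inner product. Both entropy inequalities come out in a sharper form. We do not recover the stronger bounds that solve Cover's problem.

## I. Introduction

In Cover's primitive relay channel [1], a source $X$ is heard by a destination $Y$ and a relay $Z$ through independent copies of one channel. The relay can send the destination a message $J$ at rate $C_0$. The cutset bound [2] allows the whole of this rate to be useful. However, $H(J|X^n)$ nats of the message describe only the relay's noise. One can therefore improve the cutset bound by showing that the useful part $I(X^n;J|Y^n)$ is small whenever the wasted part $H(J|X^n)$ is small.

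The first improvements, by Zhang [3], Xue [4], Wu, Özgür and Xie [5], and Wu and Özgür [6], came from concentration of measure. Liu and Özgür [7] sharpened the bounds of [5], [6]. With $h_1=\frac1nH(J|X^n)$ and $h_2=\frac1nH(J|Y^n)$, their main inequality for the Gaussian channel is
$$h_2-h_1\le \tfrac12\ln(1+2h_2). \tag{1}$$
They also proved a counterpart for channels with bounded density. The two cases rest on two reverse hypercontractivity theorems, due respectively to Borell [8] and to Mossel, Oleszkiewicz and Sen [9].

A stronger Gaussian capacity bound, which solves the problem posed in [1], was obtained by Wu, Barnes and Özgür [10] through rearrangement on the sphere. Bai, Wu and Özgür [11] gave a much shorter proof of it through an information-constrained form of Talagrand's inequality. That inequality is derived from a Brenier or Knothe–Rosenblatt map, its Jacobian equation and Stein's lemma. El Gamal, Gohari and Nair [12], following [13], reached the same bound by classical single-letterization. To evaluate it they prove that Gaussian auxiliary variables are optimal, by the doubling method of [14]. This route has recently been extended to two relays [15]. Cover's problem for general symmetric discrete memoryless channels was solved by Liu [16] using mixed volumes.

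In this paper we prove the results of [7], for both classes of channels, without a semigroup, a transport map or an extremality theorem. The closest earlier argument is [12, Section 3.4]. From it we take the telescoping sum, which is a form of the Csiszár–Körner identity [17], together with its auxiliary variables. Our contribution is a direct estimate of the terms of that sum. For a bounded density, one second moment suffices. For the Gaussian channel, we telescope over slices of the signal-to-noise ratio instead of over time. Each term then becomes linear and is bounded by the Pythagorean theorem. The outcome is
$$h_2-h_1\le\sqrt{h_1/2},$$
which together with the trivial bound $h_2-h_1\le\frac12\ln2$ gives (1) in one line.

Splitting a Gaussian channel into weak ones is the idea behind the incremental channel of Guo, Shamai and Verdú [18], and exchanging small terms one by one goes back to Lindeberg. The way we charge each slice to $H(J|X^n)$ is a discrete analogue of Föllmer's drift, as used by Lehec [19]. No result from these works is needed.

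Section II sets up the problem, and Section III proves two short general lemmas. Section IV states the bounds, Section V proves them, and Section VI discusses their limits.

## II. Problem Formulation

Fix a channel $W$. A code of rate $R$ and blocklength $n$ maps a message, uniform on $\lceil e^{nR}\rceil$ values, to a codeword $X^n$. Given $X^n$, the outputs $Y^n$ and $Z^n$ are independent, each with law $\otimes_{i=1}^n W_{X_i}$. The relay computes from $Z^n$ an index $J$ with at most $\lceil e^{nC_0}\rceil$ values, and the destination decodes from $(Y^n,J)$. The capacity $C(C_0)$ is the supremum of the rates at which the error probability can tend to zero.

Our entropy inequalities do not require a code. They hold for an arbitrary distribution of $X^n$ and any finite-valued $J$, possibly randomized, such that $J-Z^n-X^n-Y^n$ is a Markov chain. In this generality we put
$$h_1:=\tfrac1nH(J|X^n),\qquad h_2:=\tfrac1nH(J|Y^n),\qquad d:=\tfrac1nI(X^n;J|Y^n)=h_2-h_1 .$$

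The following standard step reduces capacity bounds to bounds on $d$.

**Proposition 1.** *Consider a sequence of codes of rate $R$ with vanishing error probability. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $h_2\le C_0+o(1)$ and*
$$R\le\min\{I(X_T;Y_T,Z_T),\ I(X_T;Y_T)+d\}+o(1).$$

*Proof.* The first claim follows from the size of the range of $J$. Fano's inequality gives $nR\le I(X^n;J,Y^n)+o(n)$. This mutual information is at most $I(X^n;Y^n,Z^n)$, and it equals $I(X^n;Y^n)+nd$. Since the channel is memoryless and mutual information is concave in the input law, $I(X^n;Y^n,Z^n)\le nI(X_T;Y_T,Z_T)$ and $I(X^n;Y^n)\le nI(X_T;Y_T)$. ∎

## III. Preliminaries

### A. Notation

Logarithms are natural, alphabets are standard Borel, and $|\cdot|$ is the Euclidean norm. We write $Y^{i}=(Y_1,\dots,Y_i)$ and $Z_i^m=(Z_i,\dots,Z_m)$. Differential entropy is denoted by $\mathsf h$.

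### B. Change of measure

Jensen's inequality gives the Gibbs inequality: whenever $\mathbb E_PF$ is defined,
$$\mathbb E_Q\,e^F\le1\quad\Longrightarrow\quad \mathbb E_PF\le D(P\|Q). \tag{2}$$
We need two of its standard consequences. See [20] for the method and [21] for the moment bound behind part (a).

**Lemma 2.** *Let $\eta=D(P\|Q)<\infty$.*

*(a) If $L\ge0$ and $\mathbb E_QL^2<\infty$, then $\mathbb E_QL-\mathbb E_PL\le\sqrt{2\eta\,\mathbb E_QL^2}$.*

*(b) Let $a,\xi$ be random vectors that are square integrable under $P$. If under $Q$ the vector $\xi$ is standard Gaussian and independent of $a$, then $\mathbb E_P\langle a,\xi\rangle\le\sqrt{2\eta\,\mathbb E_P|a|^2}$.*

*Proof.* For $\theta>0$, apply (2) to
$$F=\theta(\mathbb E_QL-L)-\tfrac{\theta^2}2\mathbb E_QL^2\qquad\text{and}\qquad F=\theta\langle a,\xi\rangle-\tfrac{\theta^2}2|a|^2 .$$
In the first case $\mathbb E_Qe^F\le1$, because $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $1+v\le e^v$. In the second case $\mathbb E_Qe^F=1$. Divide by $\theta$ and optimize. ∎

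### C. Replacing one observation at a time

**Lemma 3.** *Suppose that $Y_1,Z_1,\dots,Y_m,Z_m$ are independent given $X$, and that $Y_i$ and $Z_i$ have the same conditional density $w_i(\cdot|X)$ with respect to a probability measure $\nu$. Assume that $\ln w_i(y|x)\le\phi(y)$ for some $\phi\ge0$ with $\mathbb E\phi(Y_i)<\infty$. Let $J$ be finite-valued with $J-Z^m-X-Y^m$, and define*
$$V_i:=(J,Y^{i-1},Z_{i+1}^m),\qquad g_i(y):=\mathbb E[w_i(y|X)\mid V_i],\qquad \eta_i:=D(P_{XV_iZ_i}\|P_{XV_iY_i}).$$
*Then*
$$\sum_{i=1}^m\sqrt{\eta_i}\le\sqrt{m\,H(J|X)} \tag{3}$$
*and*
$$I(X;J|Y^m)\le\sum_{i=1}^m\Delta_i,\qquad\text{where }\ \Delta_i:=\mathbb E\ln g_i(Z_i)-\mathbb E\ln g_i(Y_i). \tag{4}$$

*Proof.* Given $(X,V_i)$, the density of $Y_i$ is $w_i(\cdot|X)$. By conditional independence,
$$\eta_i=I(Z_i;V_i|X)=I(Z_i;J|X,Z_{i+1}^m).$$
These terms sum to $I(Z^m;J|X)\le H(J|X)$, and Cauchy–Schwarz gives (3).

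Note that $g_i$ is the density of $Y_i$ given $V_i$. The bound by $\phi$ ensures that the expectations below are defined and that the mutual informations are finite. Since $I(X;Y^m)=I(X;Z^m)=I(X;J,Z^m)$, telescoping gives
$$I(X;J|Y^m)=I(X;J,Y^m)-I(X;J,Z^m)=\sum_{i=1}^m\big[I(X;Y_i|V_i)-I(X;Z_i|V_i)\big].$$
For each $i$,
$$I(X;Y_i|V_i)=\mathbb E\ln\frac{w_i(Y_i|X)}{g_i(Y_i)},\qquad I(X;Z_i|V_i)\ge\mathbb E\ln\frac{w_i(Z_i|X)}{g_i(Z_i)} .$$
Here $g_i(Z_i)>0$ almost surely because $\eta_i<\infty$. The inequality is (2), since the last ratio has mean one when $X$ and $Z_i$ are drawn independently given $V_i$. On subtracting, the numerators cancel because $(X,Y_i)$ and $(X,Z_i)$ have the same law. This proves (4). ∎

From now on, Lemma 2 is always applied with $P=P_{XV_iZ_i}$ and $Q=P_{XV_iY_i}$.

## IV. Main Results

As in [7], for $\alpha\ge1$ and $h\ge0$ define
$$c_\alpha(h):=\inf_{t>0}\Big\{(\alpha-1)t+\frac h{1-e^{-t}}\Big\}=h+\inf_{\theta>0}\Big\{(\alpha-1)\ln(1+\theta)+\frac h\theta\Big\}. \tag{5}$$
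The last infimum is continuous and nondecreasing in $h$, and vanishes at $h=0$. Hence $c_\alpha$ is an increasing bijection of $[0,\infty)$, and $u\mapsto u-c_\alpha^{-1}(u)$ is continuous and nondecreasing.

### A. Gaussian channels

**Lemma 4.** *In the setting of Section II, let $W_x=\mathcal N(x,N)$ with $N>0$. Then*
$$d\le\min\Big\{\sqrt{h_1/2},\ \tfrac12\ln2\Big\}. \tag{6}$$
*Consequently,*
$$h_2-h_1\le\tfrac12\ln(1+2h_2)\qquad\text{and}\qquad h_2\le c_{3/2}(h_1). \tag{7}$$

The two inequalities in (7) are Lemmas 6 and 4 of [7], where $c_{3/2}$ is called $c$.

**Corollary 5.** *For the symmetric Gaussian primitive relay channel with noise variance $N$ and average power constraint $\mathbb E|X^n|^2\le nP$,*
$$C(C_0)\le\min\Big\{\frac12\ln\Big(1+\frac{2P}N\Big),\ \frac12\ln\Big(1+\frac PN\Big)+\delta(C_0)\Big\},$$
*where $\delta(u)$ may be any of*
$$\tfrac12\ln(1+2u),\qquad u-c_{3/2}^{-1}(u),\qquad \tfrac14\big(\sqrt{1+8u}-1\big).$$

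*Proof.* Each choice of $\delta$ is continuous and nondecreasing, and satisfies $d\le\delta(h_2)$. For the first two this is (7). For the third it follows from $d+2d^2\le d+h_1=h_2$. Now apply Proposition 1. Since $\mathbb EX_T^2\le P$, both mutual informations there are at most their values for the input $\mathcal N(0,P)$. ∎

The first two choices give Corollaries 7 and 5 of [7]. The third is sharper for small $C_0$: it equals $C_0-2C_0^2+O(C_0^3)$, whereas the first equals $C_0-C_0^2+O(C_0^3)$.

### B. Channels with bounded densities

**Lemma 6.** *In the setting of Section II, suppose that for some probability measure $\nu$ and some $\alpha<\infty$,*
$$\frac{\mathrm dW_x}{\mathrm d\nu}\le\alpha\qquad\text{for all }x. \tag{8}$$
*Then*
$$d\le\min\Big\{\sqrt{2(\alpha-1)h_1},\ \ln\alpha\Big\}. \tag{9}$$
*Consequently, $h_2\le c_\alpha(h_1)$.*

The last assertion is Lemma 8 of [7]. A channel with a finite output alphabet satisfies (8) with $\alpha=\sum_y\sup_xW_x(y)$.

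*Remark 1.* For $\alpha>1$ we have $c_\alpha(h)-h\sim2\sqrt{(\alpha-1)h}$ as $h\to0$, so (9) gains a factor $\sqrt2$ in that regime.

**Corollary 7.** *For a symmetric primitive relay channel satisfying (8),*
$$C(C_0)\le\sup_{P_X}\min\big\{I(X;Y,Z),\ I(X;Y)+C_0-c_\alpha^{-1}(C_0)\big\}.$$

*Proof.* Insert $d\le h_2-c_\alpha^{-1}(h_2)$ into Proposition 1. ∎

This is Corollary 9 of [7].

*Remark 2.* Lemmas 4 and 6 extend to any $J\in\{1,2,\dots\}$ with $h_1<\infty$: apply (6) or (9) to $\min\{J,k\}$ and let $k\to\infty$.

## V. Proofs

We prove (6) and (9) first, and then deduce the remaining assertions of the two lemmas.

### A. Proof of the Gaussian bound (6)

Rescale so that $N=1$, and write $X,Y,Z$ for the vectors $X^n,Y^n,Z^n$. The constant bound follows from data processing:
$$I(X;J|Y)\le I(X;Z|Y)=\mathsf h(Z|Y)-\mathsf h(Z|X)\le \mathsf h(Z-Y)-\mathsf h(Z-X)=\tfrac n2\ln2 .$$
For the square-root bound, assume for now that $|X|\le b$ for some constant $b$. This holds for every codebook.

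*Slicing.* Let $m\ge2$ and $\varepsilon=m^{-1/2}$. Take independent standard Gaussian vectors $\xi_i,\xi_i'\in\mathbb R^n$, independent of $X$, and put
$$Z_i=\varepsilon X+\xi_i,\qquad Y_i=\varepsilon X+\xi_i',\qquad i=1,\dots,m.$$
In this subsection, subscripts label these slices and not coordinates. We may realize the outputs as $Z=\varepsilon\sum_iZ_i$ and $Y=\varepsilon\sum_iY_i$, with $J$ generated from $Z$. The residuals $Y_i-\varepsilon Y=\xi_i'-\frac1m\sum_j\xi'_j$ are jointly independent of $(X,Y,J)$, so $I(X;J|Y)=I(X;J|Y^m)$. Lemma 3 applies with
$$\nu=\mathcal N(0,\mathbf I_n),\qquad w_i(y|x)=e^{\varepsilon\langle x,y\rangle-\varepsilon^2|x|^2/2},\qquad\phi(y)=b|y|.$$

*Linearizing.* Fix $i$ and let $\hat X=\mathbb E[X|V_i]$. Then
$$\varepsilon\langle\hat X,y\rangle-\tfrac12\varepsilon^2b^2\ \le\ \ln g_i(y)\ \le\ \varepsilon\langle\hat X,y\rangle+\tfrac12\varepsilon^2b^2|y|^2. \tag{10}$$
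The lower bound is Jensen's inequality. The upper bound is Taylor's formula for $s\mapsto\ln\mathbb E[e^{s\langle X,y\rangle}|V_i]$, whose second derivative is a variance of $\langle X,y\rangle$ and so is at most $b^2|y|^2$.

Let $L(y)$ be the right side of (10) minus $\ln g_i(y)$. Then $0\le L(y)\le\frac12\varepsilon^2b^2(1+|y|^2)$. Since $\mathbb E|Z_i|^2=\mathbb E|Y_i|^2$ and $\xi_i'$ is independent of $\hat X$, Lemma 2(a) gives
$$\Delta_i=\varepsilon\,\mathbb E\langle\hat X,\xi_i\rangle+\mathbb EL(Y_i)-\mathbb EL(Z_i)\le\varepsilon\,\mathbb E\langle\hat X,\xi_i\rangle+K\varepsilon^2\sqrt{\eta_i}. \tag{11}$$
The constant $K$ depends only on $n$ and $b$, because $|Y_i|\le b+|\xi_i'|$.

*The linear term.* Average the slices contained in $V_i$:
$$A:=\frac1{\varepsilon(m-1)}\Big(\sum_{j<i}Y_j+\sum_{j>i}Z_j\Big),\qquad\text{so that}\qquad A-X\sim\mathcal N\Big(0,\frac m{m-1}\mathbf I_n\Big).$$
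Set $a:=\hat X-\frac12(X+A)$. Since $\hat X-A$ is a function of $V_i$, it is orthogonal in $L^2$ to $\hat X-X$. The sum and the difference of two orthogonal vectors have the same norm, so
$$4\,\mathbb E|a|^2=\mathbb E|A-X|^2=\frac{nm}{m-1}.$$
The vector $\xi_i$ is centered and independent of $(X,A)$. Also, $a$ is a function of $(X,V_i)$, and $Y_i-\varepsilon X$ is standard Gaussian and independent of $(X,V_i)$. Lemma 2(b) therefore gives
$$\mathbb E\langle\hat X,\xi_i\rangle=\mathbb E\langle a,\xi_i\rangle\le\sqrt{\frac{nm}{2(m-1)}}\,\sqrt{\eta_i}. \tag{12}$$

*Summing.* By (4), (11), (12) and (3),
$$I(X;J|Y)\le\Big(\sqrt{\frac{nm}{2(m-1)}}+\frac K{\sqrt m}\Big)\sqrt{H(J|X)} .$$
The law of $(X,Y,J)$ does not depend on $m$. Letting $m\to\infty$ yields $I(X;J|Y)\le\sqrt{\frac n2H(J|X)}$, that is, $d\le\sqrt{h_1/2}$.

*Unbounded inputs.* Let $B$ be the indicator of $\{|X|\le b\}$, let $p=\mathbb P[B=1]$, and let $J$ take $k$ values. The bounded case applies conditionally on $B=1$, and $pH(J|X,B=1)\le H(J|X)$. Hence
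$$I(X;J|Y)\le H(B)+I(X;J|Y,B)\le H(B)+\sqrt{\tfrac n2H(J|X)}+(1-p)\ln k .$$
Let $b\to\infty$. ∎

### B. Proof of the bounded-density bound (9)

Apply Lemma 3 to the $n$ channel uses, with $X=X^n$, $m=n$ and $\phi=\ln\alpha$. Since $g_i\le\alpha$, the function $L:=\ln(\alpha/g_i)$ is nonnegative, and
$$\Delta_i=\mathbb EL(Y_i)-\mathbb EL(Z_i).$$
As $g_i$ is the density of $Y_i$ given $V_i$ with respect to a probability measure, $\mathbb Ee^{L(Y_i)}\le\alpha$. Jensen's inequality then gives $\Delta_i\le\mathbb EL(Y_i)\le\ln\alpha$.

Next, $u^2\le e^u-1$ for $u\ge0$, so $\mathbb EL(Y_i)^2\le\alpha-1$. Lemma 2(a) gives $\Delta_i\le\sqrt{2(\alpha-1)\eta_i}$. Summing each of the two bounds, and using (3) and (4), proves (9). ∎

### C. Completing the proofs of Lemmas 4 and 6

We have $e^u\le1+u+u^2$ on $[0,1]$. By (6), $2d\le\ln2<1$ and $4d^2\le2h_1$. Thus
$$e^{2d}\le1+2d+4d^2\le1+2d+2h_1=1+2h_2,$$
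which is the first inequality in (7).

For the remaining claims put $\beta=\alpha-1$, with $\alpha=3/2$ in the Gaussian case. Each of (6) and (9) implies $d\le\min\{\sqrt{2\beta h_1},\,\beta\}$. If $0<\theta\le2$, then $\theta/2\le\ln(1+\theta)$, and
$$d\le\sqrt{2\beta h_1}\le\frac{\beta\theta}2+\frac{h_1}\theta\le\beta\ln(1+\theta)+\frac{h_1}\theta .$$
If $\theta>2$, then $d\le\beta\le\beta\ln(1+\theta)$. By (5), $h_2=h_1+d\le c_\alpha(h_1)$. ∎

## VI. Discussion

The proof needs no functional inequality because it never has to control a general nonlinear function of the Gaussian noise sharply. On a weak slice, $\ln g_i$ is linear up to an error of order $1/m$. By (3), these $m$ errors contribute only $O(m^{-1/2})$ in total. For the linear part, the Gaussian moment generating function is enough.

Like the bounds of [7], Corollary 5 reduces to the cutset bound for large $C_0$. It therefore does not recover the solution of Cover's problem in [10]–[12]. At small relay rates and high signal-to-noise ratio, little is lost. As $P/N\to\infty$, the gain over direct transmission allowed by [12, Proposition 2] tends to
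$$\tfrac12\ln\big(2-e^{-2C_0}\big)=C_0-2C_0^2+O(C_0^3),$$
which agrees to second order with the third bound of Corollary 5. We leave open whether a replacement argument can give that stronger bound at all rates.
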